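# Unbiased Gradients for Look-Ahead Bayesian Optimization without a Separation Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Frazier [2019] optimize the two-step lookahead acquisition function using a stochastic gradient based on the envelope theorem. Their unbiasedness theorem forbids the second evaluation from coming within a distance $\delta>0$ of earlier ones. Their algorithm uses $\delta=0$, and they conjecture that this is harmless. We prove that, with $\delta=0$ and under weaker assumptions than theirs, the estimator is unbiased at every interior point where the gradient exists. The gradient exists outside countably many hypersurfaces and at every interior local maximum. An example shows that exceptions occur, even when $\delta>0$. We then treat any number of stages and any batch sizes. For all Matérn kernels and the squared exponential kernel, we give a gradient estimator with sub-Gaussian tails, however closely later evaluations cluster. It is unbiased under an optimal continuation policy, and almost everywhere its bias is $O(\sqrt\eta)$ under an $\eta$-optimal one.

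## 1 Introduction

We study the minimization of an expensive function $f$ on a compact hyperrectangle $\mathcal A\subset\mathbb R^d$ from noise-free evaluations. Bayesian optimization models $f$ by a Gaussian process (GP) and selects evaluations by maximizing an acquisition function. Expected improvement [Jones et al., 1998] scores an evaluation by its immediate gain. Lookahead acquisition functions also count the gains it makes possible later. They involve nested expectations and maximizations, so maximizing them efficiently calls for stochastic gradients.

Wu and Frazier [2019] supply such a gradient for two stages: simulate the first stage, optimize the second point, and differentiate with that point held fixed. Their Theorem 1 asserts unbiasedness for a continuously differentiable mean and a continuously differentiable, non-degenerate kernel. It applies to a modified problem, in which the second point is confined to a fixed set at distance $\delta>0$ from the sampled points. The modification is needed in their proof because the derivative of expected improvement with respect to the variance is unbounded near zero variance.

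Later work leaves this difficulty in place. Zhang et al. [2021] keep $\delta>0$ in the constrained setting and repeat the belief that it can be removed. Renganathan et al. [2021] treat noisy observations and assume an integrable bound on the sampled gradient. Yang et al. [2024] assume that the acquisition function is smooth. For longer horizons, Nwankwo and Bindel [2024] differentiate rollouts of a fixed base policy using the implicit function theorem. Jiang et al. [2020] differentiate a finite scenario tree, and point out that the envelope approach relies on exact inner maximization. We know of no earlier unbiasedness theorem for the unmodified noise-free problem.

**Contributions.** Theorem 1 settles the case $\delta=0$ for the original estimator. It needs no additional smoothness, and it weakens non-degeneracy to positivity of the posterior variance at a single point. It also gives the directional derivatives where there is no gradient. Theorem 2 covers every horizon, every sequence of batch sizes, and inexact inner optimization, for the standard stationary kernels. Its estimator moves later evaluations together with the first batch, by a smooth deformation of the domain. Two examples mark the limits of these results. The first shows that the theorem of Wu and Frazier needs the proviso that the gradient exists. The second shows that, under their assumptions, the three-step acquisition function can be discontinuous.

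We build on several known techniques. Pathwise differentiation [L'Ecuyer, 1990] and the envelope theorem [Danskin, 1967, Milgrom and Segal, 2002] were used in Bayesian optimization by Wang et al. [2016] and Wu et al. [2017]. Deforming the domain is standard in shape optimization [Sokołowski and Zolésio, 1992]. Perturbing a near-optimal control to prove semiconvexity is standard in control theory [Cannarsa and Sinestrari, 2004]. Our Matérn calculation is an elementary commutator estimate in the spirit of Kato and Ponce [1988]. Covariance estimates that survive collisions of points appear in the study of zeros of smooth Gaussian processes [Ancona and Letendre, 2021]; we derive ours from an inequality of Nazarov [1993].

## 2 The $N$-Step Optimal Acquisition Function

Sect. 2.1 fixes the model and Sect. 2.2 defines the acquisition function. Sect. 2.3 recalls the Monte Carlo representation of the two-step case.

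### 2.1 Gaussian process model

The prior on $f$ has mean $\mu$ and kernel $K$. We have observed $f$ on a finite nonempty set $D\subset\mathcal A$, and $f_0^*=\min f(D)$. The posterior has mean $\mu_0$ and kernel $K_0$, and all expectations are taken under it. We assume $\mathcal A$ has nonempty interior. We write $\Phi,\varphi$ for the standard normal cdf and density, and $c,C$ for positive constants that may change from line to line.

### 2.2 Lookahead acquisition function

Fix a horizon $N\ge2$ and batch sizes $q_1=q,q_2,\dots,q_N$. A *policy from* $X=(x^1,\dots,x^q)\in\mathcal A^q$ evaluates $X$ first. It chooses each later batch, anywhere in $\mathcal A$, as a Borel function of the values seen in earlier stages. Its value is $J(\pi)=\mathbb E[f_0^*-f_N^*]$, where $f_N^*$ is the least value observed by the end, including the data. The acquisition function is
$$Q_N(X)=\sup\{J(\pi):\pi\text{ is a policy from }X\}.$$
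For $N=2$ and $q_2=1$, this is the function 2-OPT of Wu and Frazier with $\delta=0$. Outside Sect. 3.2 and Appendix B, all batches after the first have size one.

### 2.3 Monte Carlo representation of $Q_2$

Let $\mathrm{EI}(m,v)=\mathbb E(m+\sqrt v\,W)^+$ for $v\ge0$, where $W$ is standard normal. Suppose $K_0(X,X)$ is positive definite. For $x\in\mathcal A$ and first-stage values $y\in\mathbb R^q$, define
$$\lambda(X,x)=K_0(X,X)^{-1}K_0(X,x),\qquad v(X,x)=K_0(x,x)-K_0(x,X)\lambda(X,x),$$
$$b(y)=\min(f_0^*,y_1,\dots,y_q),\qquad m(X,x,y)=b(y)-\mu_0(x)-\lambda(X,x)^T(y-\mu_0(X)).$$
Thus $v$ is the posterior variance after the first stage. We put $\sigma=\sqrt v$. The best second-stage improvement is
$$I(X,y)=\max_{x\in\mathcal A}\mathrm{EI}\big(m(X,x,y),v(X,x)\big).$$

Let $C_0(X)$ be the Cholesky factor of $K_0(X,X)$, let $Y(X,z)=\mu_0(X)+C_0(X)z$, and set
$$h(X,x,z)=f_0^*-b(Y(X,z))+\mathrm{EI}\big(m(X,x,Y(X,z)),v(X,x)\big).$$
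Then $Q_2(X)=\mathbb E\,H(X,Z)$, where $H(X,z)=\max_{x\in\mathcal A}h(X,x,z)$ and $Z$ is standard normal in $\mathbb R^q$. Let $S(z)$ be the set of maximizers at $X$, and let
$$g(X,x,z)=\nabla_Xh(X,x,z).$$
The estimator of Wu and Frazier is $g(X,x_2^*(Z),Z)$, where $x_2^*(Z)\in S(Z)$.

## 3 Estimating the Gradient

### 3.1 Two stages

Call $X$ *regular* if $K_0(X,X)$ is positive definite and $v(X,x)>0$ for at least one $x\in\mathcal A$. Wu and Frazier assume the first condition throughout, and their non-degeneracy assumption implies the second. Let $\Omega$ be the set of regular batches in the interior of $\mathcal A^q$. It is open when $K_0$ is continuous. The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose that:*

- *$\mu_0$ and $K_0$ are continuously differentiable.*
- *The batch $X\in\mathcal A^q$ is regular.*

*Then, almost surely, $g(X,x,Z)$ exists for all $x\in S(Z)$, and $\mathbb E\max_{x\in S(Z)}|g(X,x,Z)|<\infty$. As $u\to0$ with $X+u\in\mathcal A^q$,*
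$$Q_2(X+u)=Q_2(X)+\mathbb E\max_{x\in S(Z)}\langle g(X,x,Z),u\rangle+o(|u|).\tag{1}$$
*Moreover:*

*(a) $Q_2$ is differentiable at $X\in\Omega$ if and only if $g(X,\cdot,Z)$ is almost surely constant on $S(Z)$. In that case, for every measurable choice $x_2^*(Z)\in S(Z)$,*
$$\nabla Q_2(X)=\mathbb E\,g(X,x_2^*(Z),Z).$$

*(b) $Q_2$ is differentiable at every local maximum in $\Omega$. It is also differentiable at every point of $\Omega$ outside a countable union of Lipschitz hypersurfaces.*

By (1), the mean of the estimator is an ascent direction at every $X\in\Omega$ where it is nonzero, even if $Q_2$ has no gradient there.

The proof rests on a dichotomy. If the process is mean-square Lipschitz at $x^i$, then moving $x^i$ changes $\sigma$ at a bounded rate. If it is not, then points near $x^i$ have a large standard deviation relative to their distance from $x^i$. This keeps the best second-stage improvement large enough to offset the singular derivative.

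### 3.2 Any number of stages

With three stages a new difficulty appears. A second evaluation very close to $x^i$ can reveal a directional derivative of $f$, which a third evaluation can exploit. If $x^i$ moves while the second point stays fixed, the observed direction can turn arbitrarily fast. We therefore move nearby points along with $x^i$.

**Reparameterization.** We consider only policies that never revisit a point. This does not change $Q_N$, since a policy that already knows a value can spend that evaluation at a new point instead.

List all $n=|D|+q_1+\dots+q_N$ points in order as $\xi=(\xi_1,\dots,\xi_n)$, starting with $D$. Under the assumptions below, $K(\xi,\xi)$ is positive definite. Let $L$ be its Cholesky factor, and write
$$w=L^{-1}(f(\xi)-\mu(\xi))=(w_D,Z).$$
Each entry of $w$ is an observation standardized given the earlier ones. Hence $w_D$ is fixed by the data, and $Z$ is standard normal in $\mathbb R^{n-|D|}$. Initial segments of $w$ and of $f(\xi)$ determine each other. A policy is therefore equivalent to a Borel map $z\mapsto\xi(z)$ in which each batch depends only on the entries of $z$ from earlier stages.

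**Deformation.** Call $X$ *$r$-separated* if both of the following hold:

- Its points are at distance at least $2r$ from each other and from $D$.
- For each facet of $\mathcal A$, each of its points lies on that facet or at distance at least $2r$ from it.

Every batch of distinct points outside $D$ is $r$-separated for some $r>0$. The condition places no restriction on later evaluations.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. For $u=(u_1,\dots,u_q)$ with $|u|\le r_0:=r/(2\sup|\nabla\chi|)$, define
$$T_u(x)=x+\sum_{i=1}^q\chi_i(x)u_i,\qquad \chi_i(x)=\chi\big((x-x^i)/r\big).$$
The $\chi_i$ have disjoint supports, so $T_u-\mathrm{id}$ is $\frac12$-Lipschitz and $T_u$ is a diffeomorphism of $\mathbb R^d$. It fixes $D$ and sends $X$ to $X+u$. If $X+u\in\mathcal A^q$, it also maps $\mathcal A$ into $\mathcal A$. Indeed, $u_i$ does not point outward at any facet containing $x^i$, and the other facets are out of reach because $r_0\le r/2$.

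Let $L(u)$ be the Cholesky factor of $K(T_u\xi,T_u\xi)$. Our estimator is
$$G=-\nabla_u\,y_{a^*}(u)\big|_{u=0},\qquad y(u)=\mu(T_u\xi)+L(u)w,\tag{2}$$
where $a^*$ is the first index minimizing $y_a(0)$, and $\xi$ and $w$ are held fixed. It requires one simulated trajectory and no derivative of the policy. The following theorem is proved in Appendix B.

**Theorem 2.** *Suppose that:*

- *The prior mean $\mu$ is twice continuously differentiable on $\mathbb R^d$, and $K(x,x')=k(x-x')$.*
- *Either (M) $k$ is a Matérn kernel with any smoothness $\nu>0$ and any length scales, or (S) $k$ is infinitely differentiable and has a spectral density bounded away from zero on some cube.*
- *The batch $X$ is $r$-separated.*

*Then there are constants $\Lambda_1,\Lambda_2$, depending only on the prior, the data, $\mathcal A,\chi,q,r$ and $n$, with the following property. For every policy $\pi$ from $X$, with optimality gap $\eta=Q_N(X)-J(\pi)$, we have $|G|\le\Lambda_1(1+|Z|)$ and*
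$$Q_N(X+u)\ge Q_N(X)-\eta+\langle\mathbb EG,u\rangle-\Lambda_2|u|^2\tag{3}$$
*whenever $|u|\le r_0$ and $X+u\in\mathcal A^q$. In case (M), $\Lambda_1=O(\log n)$ and $\Lambda_2=O(\sqrt n\log^3n)$. Moreover:*

*(a) $Q_N$ is locally semiconvex on $\Omega$. It is differentiable at every local maximum in $\Omega$, and at every point of $\Omega$ outside a countable union of Lipschitz hypersurfaces.*

*(b) If $Q_N$ is differentiable at $X\in\Omega$, then $\mathbb EG=\nabla Q_N(X)$ for every optimal policy. For general policies, $\mathbb EG\to\nabla Q_N(X)$ uniformly as $\eta\to0$. For almost every $X\in\Omega$, the bias is $O(\sqrt\eta)$.*

Case (S) includes the squared exponential kernel. In both cases, $\Omega$ consists of all batches of distinct interior points outside $D$. The statement for $\eta>0$ matters because we do not assert that an optimal policy exists when $N\ge3$.

The estimator $G$ extends $g$. Take $N=2$, $q_2=1$, $X\in\Omega$, and the policy $x_2^*$. Average $G$ over the last entry of $Z$, and write $z$ for the first $q$ entries. By dominated convergence, using (10) below, the result is
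$$\nabla_uh(X+u,T_ux_2^*,z)\big|_{u=0}=g(X,x_2^*,z)+\big(\chi_i(x_2^*)\nabla_xh(X,x_2^*,z)\big)_{i\le q}.$$
The last term is zero, because $\nabla_xh=0$ at an interior maximizer and $\chi_i=0$ on the boundary. So Theorem 2 also gives unbiasedness of $g$ for Matérn kernels with $\nu\le1/2$, which are not differentiable.

## 4 Examples

**The gradient can fail to exist, even for $\delta>0$.** Let $\mathcal A=[-1,1]$, $q=1$, $\mu=0$ and $K(x,x')=e^{-(x-x')^2/2}$. Take $D=\{-1,1\}$ with $f(\pm1)=0$. Conditioning the even and odd parts of $f$ separately gives
$$K_0(x,x')=e^{-(x^2+x'^2)/2}\Big(e^{xx'}-\frac{\cosh x\cosh x'}{\cosh1}-\frac{\sinh x\sinh x'}{\sinh 1}\Big).$$
Put $s(X,x)=K_0(X,x)/\sqrt{K_0(X,X)}$, so that $m=b-sz$ and $v=K_0(x,x)-s^2$. Since $K_0(X,X)$ is even in $X$, for $0<|x|<1$ we obtain
$$g(0,x,z)=-\partial_Xs(0,x)\Big(z\,\Phi(m/\sigma)+\frac{s(0,x)}{\sigma}\varphi(m/\sigma)\Big).$$
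Here $s(0,x)>0$. Also, $\partial_Xs(0,x)$ is a positive multiple of $x-\sinh x/\sinh1$, which has the sign of $x$.

The set $S(z)$ is symmetric. It excludes $0$ and $\pm1$, where the expected improvement vanishes. Thus, for every $z>0$, $g(0,\cdot,z)$ takes both signs on $S(z)$. By Theorem 1(a), $Q_2$ is not differentiable at $X=0$.

The same holds if the second point is restricted to the fixed set $\{\delta\le|x|\le1-\delta\}$, with $0<\delta<1/2$. There $\sigma$ is bounded below for $X$ near $0$, so the difference quotients are $O(1+|Z|)$, and (1) follows from Sect. A.1 by dominated convergence. Theorem 1 of Wu and Frazier [2019] must therefore be restricted to points of differentiability.

**With three stages, smoothness does not give continuity.** Let $\mathcal A=[-1,3]$ and $q=1$. Choose smooth functions $\alpha:\mathcal A\to[-1,1]$ and $\gamma,\kappa,\epsilon:\mathcal A\to[0,1]$ such that:

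- $\alpha(x)=x^3$ near $0$, and $\alpha([2,3])=[-1,1]$;
- $\gamma(x)=x^2$ near $0$, $\gamma(x)>0$ for $x\ne0$, and $\gamma=1$ on $[1,3]$;
- $\kappa=0$ on $[-1,1]$ and $\kappa=1$ on $[2,3]$;
- $\epsilon$ vanishes only at $-1$, and $\epsilon=1$ on $[-\frac12,3]$.

Let $\zeta_0,\zeta_1,\theta$ be independent standard normals, and put $\psi(s)=s\theta-s^2/2$. For constants $\beta,M>0$, set
$$f(x)=\epsilon(x)\big[\zeta_0+\beta\gamma(x)\zeta_1-\psi(\alpha(x))-M\kappa(x)\big].$$
This is a GP posterior with $D=\{-1\}$ and $f_0^*=0$. A corresponding prior is $f$ plus an independent normal constant. The mean and kernel are smooth. For $X$ near $0$, the equality $(\alpha,\gamma)(x)=(\alpha,\gamma)(X)$ forces $x=X$, so the non-degeneracy assumption of Wu and Frazier holds.

Let $V=\mathbb E\max_{|s|\le1}\psi(s)$ and $V'=\max_{|s|,|s'|\le1}\mathbb E\max(\psi(s),\psi(s'))$. Then $V'<V$, since $s=\theta$ is the unique maximizer of $\psi$ when $|\theta|<1$.

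For small $X\ne0$, a second evaluation at $-X$ reveals $\theta$, because $f(X)-f(-X)=-2X^3\theta$. Choosing the third point optimally in $[2,3]$ gives $Q_3(X)\ge M+V$.

For $X=0$, the first evaluation reveals only $\zeta_0$. The second, at $x_2$, reveals at most $\zeta_1-\theta\alpha(x_2)/(\beta\gamma(x_2))$, and reveals nothing if $x_2=0$. The ratio $\alpha/\gamma$ is bounded. So, given $(\zeta_0,\theta)$, this variable is within $C|\theta|/\beta$ of $\zeta_1$ in total variation. Replacing it by $\zeta_1$ makes $(x_2,x_3)$ independent of $\theta$. Every policy therefore satisfies
$$\mathbb E\max_{j=2,3}\psi(\alpha(x_j))\le V'+C/\beta.$$
Let $\Xi=M-\zeta_0-\beta\zeta_1+\max_{j=2,3}\psi(\alpha(x_j))$ and $B=|\zeta_0|+\beta|\zeta_1|+|\theta|+1$. Evaluations in $[1,3]$ satisfy $-f\le\Xi$, and all others satisfy $-f\le B$. Since $\Xi\ge M-B$, the total improvement is at most $\Xi+(2B-M)^+$. Hence
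$$Q_3(0)\le M+V'+C/\beta+\mathbb E(2B-M)^+.$$
Taking $\beta$ large and then $M$ large makes this less than $M+V$. So $Q_3$ is discontinuous at $0$, and Theorem 2 needs more from the kernel than smoothness and non-degeneracy in this sense.

## 5 Conclusions

The two-step gradient estimator is valid as implemented, with $\delta=0$, at every regular interior batch where the gradient exists. For the standard stationary kernels, moving later evaluations with the first batch extends the guarantee to every horizon and controls the effect of inexact inner optimization. We have not addressed the cost of finding a near-optimal continuation policy.

# Supplementary Material

## A Proof of Theorem 1

Fix a regular $X$. Write $Y=Y(X,Z)$, a non-degenerate Gaussian vector. We will verify three conditions:

- (i) For almost every $z$, $H(X+u,z)=H(X,z)+\max_{x\in S(z)}\langle g(X,x,z),u\rangle+o(|u|)$.
- (ii) The quotients $|H(X+u,Z)-H(X,Z)|/|u|$ are uniformly integrable for small $u$.
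- (iii) $\mathbb E\max_{x\in S(Z)}|g(X,x,Z)|<\infty$.

Choose $x_0$ with $v(X,x_0)>0$. Let $U=\{X'\in\mathcal A^q:\max_i|x'^i-x^i|\le\varrho\}$. Take $\varrho$ so small that, on $U$, $K_0(X',X')$ is positive definite and $v(X',x_0)\ge c$. Constants obtained for this $U$ remain valid when we later shrink it. We begin with four lemmas.

**Lemma 1.** *Set $\mathrm{EI}(m,v)=m$ for $v<0<m$. Then $\mathrm{EI}$ is continuously differentiable on $\{v>0\}\cup\{m>0\}$, and on that set*
$$0\le\partial_m\mathrm{EI}\le1,\qquad0\le\partial_v\mathrm{EI}\le\partial_m\mathrm{EI}/\mathrm{EI}.\tag{4}$$
*Also, $\mathrm{EI}(m,\sigma^2)$ is $1$-Lipschitz in each of $m$ and $\sigma\ge0$, and for $\sigma>0$,*
$$\mathrm{EI}(m,\sigma^2)\ge c\,\sigma e^{-m^2/\sigma^2}.\tag{5}$$

*Proof.* The Lipschitz bounds follow from the definition. For $v=\sigma^2>0$, put $t=m/\sigma$ and $\tau(t)=t\Phi(t)+\varphi(t)$. Then
$$\mathrm{EI}=\sigma\tau(t),\qquad\partial_m\mathrm{EI}=\Phi(t),\qquad\partial_v\mathrm{EI}=\varphi(t)/(2\sigma).$$
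As $v\downarrow0$, these derivatives tend to $1$ and $0$, locally uniformly in $m>0$. This gives continuous differentiability.

For (4), it suffices to show $\varphi\tau\le\Phi$. If $t\ge0$, then $\tau(t)\le(t+1)\Phi(t)$ and $(t+1)\varphi(t)<1$. If $t<0$, then $\Phi(t-s)\le e^{-s^2/2}\Phi(t)$ for $s\ge0$. Hence $\tau(t)=\int_0^\infty\Phi(t-s)\,ds\le\sqrt{\pi/2}\,\Phi(t)$, and $\varphi\le1/\sqrt{2\pi}$.

For (5), note that $\tau(t)=\mathbb E(t+W)^+\ge\mathbb P(W\ge|t|+1)\ge\varphi(|t|+2)\ge ce^{-t^2}$. ∎

**Lemma 2.** *The following hold for $X'\in U$ and $x\in\mathcal A$.*

1. *$m$ is Lipschitz in $(X',x)$ with constant $C(1+|y|)$. Both $m$ and $I$ are Lipschitz in $y$ with constant $C$.*
2. *$|\lambda|\le C$ and $|\nabla_iv|\le C|\lambda_i|$, where $\nabla_i$ is the gradient in the $i$th point of the batch.*
3. *$|\log I(X',y)|\le C(1+|y|^2)$.*
4. *For each $R$, $I(\cdot,y)$ is Lipschitz on $U$, uniformly over $|y|\le R$.*

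*Proof.* The functions $\lambda$ and $v$ are continuously differentiable on the compact convex set $U\times\mathcal A$. This gives part 1 and the bound on $\lambda$. Part 2 then follows from
$$\nabla_iv=-2\lambda_i\Big(\partial K_0(x'^i,x)-\sum_j\lambda_j\,\partial K_0(x'^i,x'^j)\Big),$$
where $\partial$ is the gradient in the first argument. For part 3, we have $I\le C(1+|y|)$, and (5) at $x_0$ gives $I\ge ce^{-C|y|^2}$.

For part 4, part 3 gives $\varepsilon>0$ such that $I\ge\varepsilon$ when $|y|\le R$. Thus $I=\max_x\max(\mathrm{EI},\varepsilon)$. By (4), $\max(\mathrm{EI},\varepsilon)$ is Lipschitz in $(m,v)\in\mathbb R\times[0,\infty)$. ∎

Let $\rho(x,x')$ be the standard deviation of $f(x)-f(x')$. Call the index $i$ *calm* if
$$\sup_{x\in\mathcal A,\ x\ne x^i}\frac{\rho(x,x^i)}{|x-x^i|}<\infty,$$
and *rough* otherwise.

**Lemma 3.** *Let $X'\in U$. Let $X''$ agree with $X$ at calm indices and with $X'$ at rough indices. Then $|\sigma(X',x)-\sigma(X'',x)|\le C|X'-X''|$ for all $x\in\mathcal A$.*

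*Proof.* The quantity $\sigma(X',x)$ is the least standard deviation of $f(x)-a^Tf(X')$ over $a\in\mathbb R^q$. Taking $a=\lambda(X'',x)$ gives
$$\sigma(X',x)\le\sigma(X'',x)+\sum_{i\text{ calm}}|\lambda_i(X'',x)|\,\rho(x'^i,x^i).$$
The sum is at most $C|X'-X''|$. The same argument applies with $X'$ and $X''$ exchanged. ∎

Now fix all coordinates of $y$ except $y_i$. The condition $y_i>b(y)$ defines a half-line, on which $m$ is affine in $y_i$. Hence $I$ is convex in $y_i$ there. Using right derivatives, define
$$W_i(X',y)=\begin{cases}1/I(X',y),&y_i=b(y),\\ |\partial_{y_i}\log I(X',y)|,&y_i>b(y).\end{cases}$$

**Lemma 4.** *For each $X'\in U$ and almost every $y$, every maximizer $x$ in the definition of $I(X',y)$ satisfies*
$$\partial_v\mathrm{EI}\cdot|\nabla_iv|\le CW_i(X',y).\tag{6}$$
*After shrinking $U$, every rough index $i$ satisfies*
$$\sup_{X'\in U}\mathbb E\big[(1+|Y|)W_i(X',Y)\big]<\infty.\tag{7}$$

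*Proof.* At a maximizer, $\mathrm{EI}=I>0$. By (4) and Lemma 2, the left side of (6) is at most $C|\lambda_i|\,\partial_m\mathrm{EI}/I$. This proves (6) when $y_i=b(y)$.

When $y_i>b(y)$, hold $x$ fixed and view $\mathrm{EI}(m,v)$ as a function of $y_i$. It touches $I$ from below. So $\partial_{y_i}I=-\lambda_i\,\partial_m\mathrm{EI}$ wherever the two-sided derivative exists, which is almost everywhere. This proves (6).

For (7), first consider the region $y_i>b(y)$. On each half-line, $I$ is convex and positive, so $\log I$ has at most two intervals of monotonicity. Its variation on a segment is therefore at most $4\sup|\log I|$ over that segment. By Lemma 2(3), the integral of $W_i$ over the part of this region in the cube $j+[0,1]^q$, $j\in\mathbb Z^q$, is at most $C(1+|j|^2)$. The density of $Y$ on that cube is at most $Ce^{-c|j|^2}$. Summing over $j$ bounds this region's contribution, uniformly in $X'$.

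Next consider $y_i=b(y)$. Let $M$ be large. Since $i$ is rough, there is $\bar x\in\mathcal A$ with $\ell=|\bar x-x^i|>0$ and $\rho(\bar x,x^i)\ge M\ell$. The vector $p=K_0(X,\bar x)-K_0(X,x^i)$ satisfies $|p|\le C\ell$. Conditioning $f(\bar x)-f(x^i)$ on $f(X)$ gives
$$v(X,\bar x)=\rho(\bar x,x^i)^2-p^TK_0(X,X)^{-1}p\ge(M^2-C)\ell^2\ge M^2\ell^2/2.$$
Shrink $U$ so that $\sigma(X',\bar x)\ge M\ell/2$ and $|x'^i-x^i|\le\ell$ on $U$.

Since $y_i=b(y)$, we have $m(X',x'^i,y)=0$. Lemma 2(1) then gives $|m(X',\bar x,y)|\le C\ell(1+|y|)$. By (5),
$$\frac1{I(X',y)}\le\frac{C}{M\ell}\exp\Big(\frac{C(1+|y|)^2}{M^2}\Big).$$
The constant $C$ does not depend on $M$ or $\bar x$. We may therefore choose $M$ at the outset so large that the right side, multiplied by $1+|y|$, is integrable against the law of $Y$. Doing this for each rough index proves (7). ∎

### A.1 Proof of condition (i)

For almost every $z$, the numbers $f_0^*,Y_1(X,z),\dots,Y_q(X,z)$ are distinct. Then $b(Y(\cdot,z))$ is continuously differentiable near $X$. On the compact set $S(z)$, we have $\mathrm{EI}=I>0$. By Lemma 1, $g(\cdot,\cdot,z)$ exists and is jointly continuous near $\{X\}\times S(z)$. Thus
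$$h(X+u,x,z)-h(X,x,z)=\langle g(X,x,z),u\rangle+o(|u|),$$
uniformly for $x$ in a neighborhood of $S(z)$.

Maximizing over $x\in S(z)$ gives the lower bound in (i). For the upper bound, let $x_u$ maximize $h(X+u,\cdot,z)$. By continuity and compactness, $\operatorname{dist}(x_u,S(z))\to0$. Therefore
$$H(X+u,z)-H(X,z)\le h(X+u,x_u,z)-h(X,x_u,z)\le\max_{x\in S(z)}\langle g(X,x,z),u\rangle+o(|u|).$$

### A.2 Proof of condition (ii)

Let $X'=X+u\in U$, and define $X''$ as in Lemma 3. We have $|Y(X',Z)-Y|\le C(1+|Z|)|u|$ and $|Z|\le C(1+|Y|)$. The Lipschitz bounds in Lemmas 1–3 give
$$|H(X',Z)-H(X,Z)|\le C(1+|Y|)|u|+|I(X'',Y)-I(X,Y)|.$$

Along the segment $X_t=X+t(X''-X)$, only rough points move. The map $t\mapsto I(X_t,y)$ is Lipschitz by Lemma 2(4). Wherever it is differentiable, its derivative equals that of the expected improvement at a fixed maximizer, which touches it from below. By (6) and Fubini's theorem, for almost every $y$,
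$$|I(X'',y)-I(X,y)|\le C|u|\int_0^1\Big(1+|y|+\sum_{i\text{ rough}}W_i(X_t,y)\Big)dt.$$

Write $\Delta_u=|H(X+u,Z)-H(X,Z)|/|u|$. By (7), $\mathbb E[(1+|Y|)\Delta_u]\le C$. Hence $\mathbb E[\Delta_u;|Y|>R]\le C/R$, uniformly in $u$. On $\{|Y|\le R\}$, the $\Delta_u$ are uniformly bounded by Lemma 2(4). These two facts give uniform integrability.

### A.3 Proof of condition (iii)

Apply the chain rule to $h$. The terms arising from $b$ and $m$ are at most $C(1+|Z|)$. The remaining terms are $\partial_v\mathrm{EI}\cdot\nabla_iv$.

For rough $i$, (6) and (7) bound this term by an integrable variable, uniformly over $S(Z)$. For calm $i$, the term is zero if $\sigma=0$. Otherwise it equals $\varphi(m/\sigma)\nabla_i\sigma$, which is bounded by Lemma 3.

### A.4 Completion of the proof

By (i)–(iii) and Vitali's convergence theorem, the remainder in (i), divided by $|u|$, tends to zero in $L^1$. This proves (1).

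Let $X\in\Omega$, and let $F(u)$ be the expectation in (1). The function $F$ is finite, convex and positively homogeneous. So $Q_2$ is differentiable at $X$ exactly when $F$ is linear, that is, when $F(u)+F(-u)=0$ for all $u$. This sum is the expected range of $\langle g(X,\cdot,Z),u\rangle$ over $S(Z)$. Considering coordinate directions proves (a).

At a local maximum, $F\le0$. Since always $F(u)+F(-u)\ge0$, it follows that $F=0$, and $Q_2$ is differentiable there.

The rest of (b) is a classical covering argument; see Zajíček [2012] for results of this kind. If $F$ is not linear, it dominates two distinct linear functions. Approximating them, we find rational vectors $a\ne a'$ and an integer $j$ such that, for $|u|\le1/j$,
$$Q_2(X+u)\ge Q_2(X)+\max(\langle a,u\rangle,\langle a',u\rangle)-\tfrac14|a-a'||u|.$$
Suppose $X$ and $X+u$ share the label $(a,a',j)$ and $|u|\le1/j$. Adding their two inequalities gives $|\langle a-a',u\rangle|\le\frac12|a-a'||u|$. So any set of such points with diameter at most $1/j$ lies in a Lipschitz graph over $(a-a')^\perp$. Countably many such sets cover the points of non-differentiability. ∎

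## B Proof of Theorem 2

Fix distinct points $\xi_1,\dots,\xi_n\in\mathcal A$, a vector $u$ with $|u|\le r_0$, and a unit vector $e=(e_1,\dots,e_q)$. A superscript $(j)$ denotes the $j$th derivative in $u$ along $e$.

Put $p_a=T_u\xi_a$ and $\Sigma=[k(p_a-p_b)]_{a,b}$. Write $k(t)=\int e^{i\omega\cdot t}\hat k(\omega)\,d\omega$. For $\alpha\in\mathbb R^n$,
$$\alpha^T\Sigma\alpha=\int|P(\omega)|^2\hat k(\omega)\,d\omega,\qquad P(\omega)=\sum_a\alpha_ae^{i\omega\cdot p_a}.\tag{8}$$
Since $\hat k>0$ on a cube and $P$ is analytic, $\Sigma$ is positive definite. It is smooth in $u$, because its diagonal is constant and $k$ is smooth away from $0$. The main point is that the next two bounds do not depend on the spacing of the $\xi_a$.

**Lemma 5.** *For $j=1,2$, $|\alpha^T\Sigma^{(j)}\alpha|\le C\,\alpha^T\Sigma\alpha$. The constant is uniform over $\alpha,\xi,u,e$ and $r$-separated $X$. In case (M), it is also independent of $n$.*

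*Proof.* Let $\psi=(\sum_i\chi_ie_i)\circ T_u^{-1}$. These vector fields are supported in a fixed ball, and their derivatives of each order are uniformly bounded. So their Fourier transforms decay faster than any power, uniformly. Since $T_u$ is affine in $u$,
$$\Sigma^{(j)}_{ab}=\sum_{l_1,\dots,l_j}\partial_{l_1}\cdots\partial_{l_j}k(p_a-p_b)\prod_{t=1}^j\big(\psi_{l_t}(p_a)-\psi_{l_t}(p_b)\big)\tag{9}$$
for $a\ne b$, and $\Sigma^{(j)}_{aa}=0$.

*Case (M).* Here $\hat k(\omega)=c(1+\omega^T\Gamma\omega)^{-s}$, with $\Gamma$ positive definite and $s=\nu+d/2$. Thus
$$|\nabla^l\hat k(\omega)|\le C(1+|\omega|)^{-l}\hat k(\omega)\quad(l\le2),\qquad\hat k(\omega+\theta)\le C(1+|\theta|)^{2s}\hat k(\omega).$$
In (9), temporarily replace $k$ by the smooth kernel $k_\varepsilon$ with spectral density $\hat k(\omega)e^{-\varepsilon|\omega|^2}$, where $0<\varepsilon\le1$. The formula then holds on the diagonal too. Fix $l_1,\dots,l_j$, and put
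$$F(\omega)=\hat k(\omega)e^{-\varepsilon|\omega|^2}\prod_{t=1}^j(i\omega_{l_t}).$$
We have $|\nabla^le^{-\varepsilon|\omega|^2}|\le C(1+|\omega|)^{-l}$, uniformly in $\varepsilon$. The Leibniz rule therefore gives $|\nabla^jF|\le C\hat k$, uniformly in $\varepsilon$.

By Fourier inversion,
$$\psi_l(p_a)-\psi_l(p_b)=\int\hat\psi_l(\theta)\,e^{i\theta\cdot p_b}\big(e^{i\theta\cdot(p_a-p_b)}-1\big)\,d\theta.$$
Multiplying $\int F(\omega)e^{i\omega\cdot(p_a-p_b)}d\omega$ by the last factor replaces $F$ with $\Delta_\theta F=F(\cdot-\theta)-F$. So, with $\bar\theta=\sum_t\theta_t$, the contribution of $l_1,\dots,l_j$ to the quadratic form is
$$\int\prod_t\hat\psi_{l_t}(\theta_t)\Big[\int(\Delta_{\theta_1}\cdots\Delta_{\theta_j}F)(\omega)\,P(\omega)\,\overline{P(\omega-\bar\theta)}\,d\omega\Big]\,d\theta_1\cdots d\theta_j.$$
Let $\beta=1+\sum_t|\theta_t|$. Writing the differences as integrals of $\nabla^jF$ gives
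$$|\Delta_{\theta_1}\cdots\Delta_{\theta_j}F(\omega)|\le C\beta^{2s+2}\,\hat k(\omega)\le C\beta^{3s+2}\sqrt{\hat k(\omega)\hat k(\omega-\bar\theta)}.$$
By Cauchy–Schwarz and (8), the bracket has modulus at most $C\beta^{3s+2}\alpha^T\Sigma\alpha$. The decay of $\hat\psi$ then bounds the whole integral by $C\alpha^T\Sigma\alpha$.

Finally, $k_\varepsilon$ is a Gaussian mollification of the bounded function $k$. Its derivatives converge to those of $k$ away from $0$. Letting $\varepsilon\to0$ in the finitely many off-diagonal terms proves the claim.

*Case (S).* We use the following inequality of Nazarov [1993]. There is an absolute constant $C_*$ such that
$$\sup_{\mathcal J}|p|\le\big(C_*|\mathcal J|/|E|\big)^{n-1}\sup_E|p|.$$
It holds for every $p(t)=\sum_{a=1}^nc_ae^{i\gamma_at}$ with complex $c_a$ and real $\gamma_a$, every interval $\mathcal J$, and every measurable $E\subset\mathcal J$ of positive measure.

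Let $\hat k\ge c$ on the cube $\mathcal B$, and let $\mathcal J_0$ be one of its sides. Take $E$ to be the subset of $\mathcal J_0$ on which $|p|^2$ is at most twice its average, so that $|E|\ge|\mathcal J_0|/2$. Take $\mathcal J$ to be the smallest interval containing $\mathcal J_0$ and $t$. This gives
$$|p(t)|^2\le C(1+|t|)^{2n}\int_{\mathcal J_0}|p|^2.$$
Applying this to $P$ one coordinate at a time, and then using (8), we obtain
$$|P(\omega)|^2\le C(1+|\omega|)^{2nd}\int_{\mathcal B}|P|^2\le C(1+|\omega|)^{2nd}\,\alpha^T\Sigma\alpha.$$
The points $p_a$ lie in a fixed ball. After inserting a smooth cutoff, (9) reads $\Sigma^{(j)}_{ab}=\Psi(p_a,p_b)$ for all $a,b$. Here $\Psi$ is supported in a fixed compact set, and its derivatives of each order are uniformly bounded. Hence
$$|\alpha^T\Sigma^{(j)}\alpha|\le\iint|\hat\Psi(\omega,\omega')|\,|P(\omega)|\,|P(\omega')|\,d\omega\,d\omega'\le C\,\alpha^T\Sigma\alpha.\qquad∎$$

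**Lemma 6.** *With the same uniformity as in Lemma 5, every coordinate of $y(u)$ in (2) satisfies*
$$|y_a^{(1)}|\le C(1+|Z|)\log n,\qquad|y_a^{(2)}|\le C(1+|Z|)\log^3n.\tag{10}$$

*Proof.* Every lower triangular $n\times n$ matrix $E$ satisfies, in operator norm,
$$\|E\|\le\big(\tfrac12+\lceil\log_2n\rceil\big)\|E+E^T\|.$$
Logarithmic bounds of this kind are well known [Kwapień and Pełczyński, 1970, Edelman and Mascarenhas, 1995]. To see this one, bisect the index set repeatedly. This writes the strictly lower part of $E$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of blocks of $E+E^T$ in disjoint rows and columns, so it has norm at most $\|E+E^T\|$. The diagonal contributes the term $\frac12$.

Write $L=L(u)$, and set $B_j=L^{-1}\Sigma^{(j)}L^{-T}$ and $E_j=L^{-1}L^{(j)}$. Lemma 5 gives $\|B_j\|\le C$. The $E_j$ are lower triangular, and differentiating $\Sigma=LL^T$ gives
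$$E_1+E_1^T=B_1,\qquad E_2+E_2^T=B_2-2E_1E_1^T.$$
Thus $\|E_1\|\le C\log n$ and $\|E_2\|\le C\log^3n$.

Now $y^{(j)}=\mu(T_u\xi)^{(j)}+LE_jw$. Each coordinate of the first term is bounded. Each row of $L$ has norm $\sqrt{k(0)}$, and $|w|\le C+|Z|$. This proves (10). ∎

### B.1 Proof of the bound on $G$ and of (3)

The bound on $G$ follows directly from (10).

Let $X+u\in\mathcal A^q$ with $|u|\le r_0$. The map $T_u$ is injective, fixes $D$, and sends $\mathcal A$ into $\mathcal A$. So $z\mapsto T_u\xi(z)$ is a policy from $X+u$. Its value is $\mathbb E[f_0^*-\min_ay_a(u)]$. By Taylor's theorem and (10),
$$f_0^*-\min_ay_a(u)\ge f_0^*-y_{a^*}(u)\ge f_0^*-y_{a^*}(0)+\langle G,u\rangle-C(1+|Z|)(\log n)^3|u|^2.$$
Take expectations. We have $\mathbb E[f_0^*-y_{a^*}(0)]=J(\pi)=Q_N(X)-\eta$ and $\mathbb E|Z|\le\sqrt n$. This gives (3) and the stated order of $\Lambda_2$.

### B.2 Proof of parts (a) and (b)

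Every point of $\Omega$ lies in an open ball $\mathcal U\subset\Omega$ whose batches are all $r$-separated for a single $r$, and whose diameter is at most $r_0$. For $X\in\mathcal U$, choose policies with $\eta\to0$. Their means $\mathbb EG$ are bounded, so a subsequence converges to some $p_X$. By (3), for all $X'\in\mathcal U$,
$$Q_N(X')\ge Q_N(X)+\langle p_X,X'-X\rangle-\Lambda_2|X'-X|^2.$$
So $Q_N+\Lambda_2|\cdot|^2$ has a supporting affine function at every point of $\mathcal U$, and is convex. In particular, $Q_N(X+u)=Q_N(X)+F(u)+o(|u|)$ for some convex, positively homogeneous $F$. The argument of Sect. A.4 now gives the rest of (a).

For (b), suppose $Q_N$ is differentiable at $X\in\Omega$. Define
$$R(t)=\sup_{|u|=t}\big|Q_N(X+u)-Q_N(X)-\langle\nabla Q_N(X),u\rangle\big|,$$
so that $R(t)=o(t)$. Apply (3) with $u$ of length $t$ in the direction of the bias. For all small $t>0$,
$$|\mathbb EG-\nabla Q_N(X)|\le\frac{\eta+R(t)}{t}+\Lambda_2t.$$
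If $\eta=0$, let $t\to0$ to obtain unbiasedness. Otherwise take $t=\sqrt\eta$, which gives convergence as $\eta\to0$, uniformly over policies.

Finally, Alexandrov's theorem states that a convex function has a second-order Taylor expansion at almost every point. By (a), $R(t)=O(t^2)$ for almost every $X\in\Omega$. At such points the bias is $O(\sqrt\eta)$. ∎
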